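# A Short Convergence Proof for the Hybrid Extragradient–Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Svaiter showed that their hybrid extragradient–proximal point algorithm, with a relative error tolerance below one and regularization parameters bounded away from zero, converges weakly to a zero of a maximal monotone operator on a Hilbert space when a zero exists, and is unbounded otherwise. We deduce both assertions from one inequality, obtained by testing an iteration against an arbitrary point of the graph of the operator. The proof needs only the definition of maximality and the weak sequential compactness of balls. It uses no truncation of the operator, no sum theorem, no existence theorem for zeros, and no property of the enlargement beyond its definition. Together with Minty's theorem, the same inequality gives the linear rate when the inverse operator is Lipschitz continuous at zero.

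**Mathematics Subject Classifications (2020):** 47H05, 47J25, 90C25.

**Key words:** maximal monotone operator, proximal point method, extragradient method, relative error, weak convergence.

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. This note concerns the inclusion

$$0\in T(x). \tag{1.1}$$

The proximal point method [8, 16] moves from $x^k$ to the solution of $0\in c_kT(\cdot)+(\cdot-x^k)$, where $c_k>0$. In the hybrid method of Solodov and Svaiter [17], this subproblem is solved only up to a fixed relative error. The approximate solution consists of a point $y^k$ and a vector $v^k$ in the enlargement $T^{\varepsilon_k}(y^k)$, and the new iterate is

$$x^{k+1}=x^k-c_kv^k .$$

The main theorem of [17] is an alternative, valid when $c_k\geqslant\bar c>0$. Either (1.1) is solvable and $\{x^k\}$ converges weakly to a solution, or (1.1) is unsolvable and $\{x^k\}$ is unbounded.

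The two cases are treated in [17] by different means. In the solvable case one proves Fejér monotonicity, shows that $v^k\to0$ and $\varepsilon_k\to0$, passes to the limit in $v^k\in T^{\varepsilon_k}(y^k)$, and concludes with Opial's argument [12]. The later proofs in [19, Theorems 3.1 and 4.3], [2, Theorem 2.4] and, for $\varepsilon_k=0$, [1, Theorem 2.6] follow this plan, and they all assume that a solution exists. In the unsolvable case, [17] follows Rockafellar [16] and replaces $T$ by $T+N_B$, where $N_B$ is the normal cone operator of a large ball. This requires the theorem on maximality of sums [15] and the existence of zeros for operators with bounded domain. One must then check that the iterates are admissible for the new operator, apply the solvable case, and remove the truncation.

We treat both cases in the same way. Let $y^{m,n}$ be the mean of $y^m,\dots,y^{n-1}$ with weights $c_m,\dots,c_{n-1}$. We shall see that, whenever $w\in T(z)$,

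$$2\langle w,\,y^{m,n}-z\rangle\leqslant\frac{\|x^m-z\|^2-\|x^n-z\|^2}{c_m+\dots+c_{n-1}} . \tag{1.2}$$

If the right-hand side tends to zero for each $z$, maximality forces every weak accumulation point of the means to solve (1.1). For $m=0$ the denominator tends to infinity, so bounded iterates produce a solution. For $n=m+1$ the numerator tends to zero once a solution exists, so the weak accumulation points of the iterates are solutions.

The ingredients have a history. Inequality (1.2) is a discrete form of the inequality defining Bénilan's integral solutions [4]; for exact proximal steps it appears in [14, Section 2.3.3]. Obtaining zeros as weak limits of means is a classical ergodic device [3, 7, 13], and it has been used to characterize solvability for the proximal point method [6]; see also [14, Section 5]. Nemirovski [11] used such means for extragradient methods.

The closest earlier work is that of Monteiro and Svaiter [10], who use the means $y^{0,n}$ to bound the complexity of the hybrid method in terms of the distance to the solution set. Their analysis could be adapted to the unsolvable case. However, it also averages the $v^k$, constructs and estimates an enlargement parameter for the averaged pair, and relies on the transportation formula for $T^\varepsilon$. The simplification here comes from testing against $(z,w)$ *before* averaging or taking limits. Then $v^k$ and $\varepsilon_k$ drop out in the first computation and never return.

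Section 2 proves the one lemma we need. Section 3 states the algorithm and the two convergence theorems of [17], and Section 4 proves them. Section 5 records a by-product for parameters that are not bounded away from zero.

## 2. The Error Tolerance and the Basic Inequality

Write $G=\{(z,w)\mid w\in T(z)\}$ for the graph of $T$. We use maximality in the form

$$\langle w,p-z\rangle\leqslant0\ \text{ for all }(z,w)\in G\quad\Longrightarrow\quad 0\in T(p). \tag{2.1}$$

Indeed, the hypothesis says that $G\cup\{(p,0)\}$ is monotone.

For $\varepsilon\geqslant0$, the enlargement $T^\varepsilon$ of Burachik, Iusem and Svaiter [5] is defined by

$$v\in T^\varepsilon(y)\quad\Longleftrightarrow\quad\langle v-w,\,y-z\rangle\geqslant-\varepsilon\ \text{ for all }(z,w)\in G. \tag{2.2}$$

**DEFINITION 2.1** ([17]). Given $x\in\mathcal H$, $c>0$ and $\sigma\in[0,1)$, a pair $(y,v)$ *solves* $0\in cT(\cdot)+(\cdot-x)$ *with tolerance* $\sigma$ if there is an $\varepsilon\geqslant0$ with

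$$v\in T^\varepsilon(y),\qquad\|cv+y-x\|^2+2c\varepsilon\leqslant\sigma^2\|y-x\|^2 . \tag{2.3}$$

The following computation is that of [17, Lemma 2.3], with an arbitrary point of $G$ in place of a pair $(x^*,0)$.

**LEMMA 2.2.** *Let $(y,v)$ be as in Definition 2.1, and put $x^+=x-cv$. Then*

$$(1-\sigma)\|y-x\|\leqslant\|x^+-x\|\leqslant(1+\sigma)\|y-x\|, \tag{2.4}$$

*and, for all $(z,w)\in G$,*

$$\|x-z\|^2-\|x^+-z\|^2\geqslant(1-\sigma^2)\|y-x\|^2+2c\langle w,\,y-z\rangle . \tag{2.5}$$

*Proof.* Since $cv+y-x=y-x^+$, condition (2.3) gives $\|y-x^+\|\leqslant\sigma\|y-x\|$, and (2.4) follows by the triangle inequality. Next, expand the squares about $y$, and apply (2.2) and then (2.3):

$$
\begin{aligned}
\|x-z\|^2-\|x^+-z\|^2
&=\|y-x\|^2-\|y-x^+\|^2+2c\langle v,\,y-z\rangle\\
&\geqslant\|y-x\|^2-\|y-x^+\|^2-2c\varepsilon+2c\langle w,\,y-z\rangle\\
&\geqslant(1-\sigma^2)\|y-x\|^2+2c\langle w,\,y-z\rangle .\qquad\square
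\end{aligned}
$$

## 3. The Hybrid Method and Its Convergence Theorems

**ALGORITHM 3.1** (Solodov and Svaiter [17]).

*Initialization:* Fix $x^0\in\mathcal H$ and $\sigma\in[0,1)$.

*Iteration $k=0,1,\dots$:*

1. Select $c_k>0$ and a pair $(y^k,v^k)$ that solves $0\in c_kT(\cdot)+(\cdot-x^k)$ with tolerance $\sigma$.
2. Set $x^{k+1}=x^k-c_kv^k$.

The two results below are Theorems 3.1 and 3.2 of [17], with unchanged hypotheses. They apply to every run of the algorithm.

**THEOREM 3.1.** *Assume that $c_k\geqslant\bar c>0$ for every $k$.*

(a) *When (1.1) is unsolvable, $\{x^k\}$ is unbounded.*

(b) *When (1.1) is solvable, $\{x^k\}$ converges weakly to one of its solutions.*

As in [16, 17], $T^{-1}$ is called *Lipschitz continuous at zero* if (1.1) has a unique solution $x^*$ and there are $L,\delta>0$ such that

$$(z,w)\in G,\ \ \|w\|\leqslant\delta\quad\Longrightarrow\quad\|z-x^*\|\leqslant L\|w\| . \tag{3.1}$$

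**THEOREM 3.2.** *Assume that $c_k\geqslant\bar c>0$ for every $k$ and that $T^{-1}$ is Lipschitz continuous at zero. Then $x^k\to x^*$ linearly. More precisely, for all large $k$,*

$$\|x^{k+1}-x^*\|^2\leqslant\left[1-\frac{1-\sigma}{(1+\sigma)(1+L/\bar c)^2}\right]\|x^k-x^*\|^2 . \tag{3.2}$$

## 4. Convergence Analysis

For $0\leqslant m<n$, put

$$y^{m,n}=\frac{c_my^m+\dots+c_{n-1}y^{n-1}}{c_m+\dots+c_{n-1}} .$$

Sum (2.5) over the iterations $m,\dots,n-1$ and discard the nonnegative terms $(1-\sigma^2)\|y^k-x^k\|^2$. This gives the inequality announced in the introduction:

$$2\langle w,\,y^{m,n}-z\rangle\leqslant\frac{\|x^m-z\|^2-\|x^n-z\|^2}{c_m+\dots+c_{n-1}}\qquad\text{for all }(z,w)\in G. \tag{4.1}$$

*Proof of Theorem 3.1.* (a) Suppose that $\{x^k\}$ is bounded. By (2.4), so is $\{y^k\}$, and hence the means $y^{0,n}$ have a weak accumulation point $p$. For $m=0$, the right-hand side of (4.1) is at most $\|x^0-z\|^2/(n\bar c)$. Therefore $\langle w,p-z\rangle\leqslant0$ for all $(z,w)\in G$, and $p$ is a solution by (2.1).

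(b) For any solution $x^*$, inequality (2.5) with $(z,w)=(x^*,0)$ reads

$$\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\geqslant(1-\sigma^2)\|y^k-x^k\|^2 . \tag{4.2}$$

Thus $\{\|x^k-x^*\|\}$ converges, $\{x^k\}$ is bounded, and $y^k-x^k\to0$. By (2.4), also $x^{k+1}-x^k\to0$.

Now take $(m,n)=(k,k+1)$ in (4.1). The mean is $y^k$, the denominator is at least $\bar c$, and the numerator $\langle x^k-x^{k+1},\,x^k+x^{k+1}-2z\rangle$ tends to zero. By (2.1) again, every weak accumulation point of $\{y^k\}$, and so every weak accumulation point of $\{x^k\}$, is a solution.

We finish with Opial's argument. If $p$ and $q$ are two such points, then both are solutions, so

$$2\langle x^k,q-p\rangle=\|x^k-p\|^2-\|x^k-q\|^2+\|q\|^2-\|p\|^2$$

converges. Computing the limit along the two subsequences gives $\langle p,q-p\rangle=\langle q,q-p\rangle$, that is, $p=q$. The bounded sequence $\{x^k\}$ thus has exactly one weak accumulation point, and converges weakly to it. $\square$

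For the rate we use, as does [17], Minty's theorem [9]: *if $T$ is maximal monotone, $x\in\mathcal H$ and $c>0$, then $x=z+cw$ for some $(z,w)\in G$.* Its only role is to supply a test point for (2.5).

*Proof of Theorem 3.2.* Choose $(z^k,w^k)\in G$ with $c_kw^k=x^k-z^k$. Then

$$2c_k\langle w^k,\,y^k-z^k\rangle=\|x^k-z^k\|^2+\|y^k-z^k\|^2-\|y^k-x^k\|^2,$$

so that (2.5) becomes

$$\|x^{k+1}-z^k\|^2+\|y^k-z^k\|^2\leqslant\sigma^2\|y^k-x^k\|^2 . \tag{4.3}$$

Hence $\bar c\,\|w^k\|\leqslant\|x^k-z^k\|\leqslant(1+\sigma)\|y^k-x^k\|$, and the last quantity tends to zero by (4.2). For large $k$ we may therefore apply (3.1), which gives

$$\|x^k-x^*\|\leqslant\|x^k-z^k\|+L\|w^k\|\leqslant(1+L/\bar c)(1+\sigma)\|y^k-x^k\| .$$

Substituting this lower bound for $\|y^k-x^k\|$ into (4.2) yields (3.2). $\square$

Estimate (4.3) is a known error bound of Solodov and Svaiter [18]. It contains [17, Lemma 2.2], which is proved there separately by solving a quadratic inequality. Here it and the Fejér inequality (4.2) are the same statement, evaluated at two points of the graph.

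## 5. An Application to Small Regularization Parameters

The proof of part (a) does not depend on part (b), and it remains valid under a weaker condition on $\{c_k\}$.

**PROPOSITION 5.1.** *Consider a run of Algorithm 3.1 with $\sum_kc_k=\infty$. The following are equivalent:*

1. *Problem (1.1) is solvable.*
2. *The sequence $\{x^k\}$ is bounded.*
3. *The sequence $\{y^{0,n}\}$ has a bounded subsequence.*

*Proof.* Relations (2.4), (4.1) and (4.2) hold for arbitrary positive parameters. Item 1 implies item 2 by (4.2), and item 2 implies item 3 by (2.4). Under item 3, the means $y^{0,n}$ have a weak accumulation point $p$. For $m=0$, the right-hand side of (4.1) is at most $\|x^0-z\|^2/\sum_{k<n}c_k$, which tends to zero. So $p$ is a solution by (2.1). $\square$

The condition on $\{c_k\}$ is sharp. If $\sum_kc_k<\infty$ and $T$ is the constant operator with value $b\ne0$, the exact iterates $x^n=x^0-(\sum_{k<n}c_k)\,b$ are bounded, although $T$ has no zero.

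## 6. Concluding Remarks

Each step of the analysis is a use of (2.5). The table lists the arguments of [17] that are no longer needed.

| Step | Argument in [17] | Use of (2.5) |
|---|---|---|
| Bounded iterates imply solvability | Truncation, sum theorem, existence theorem for bounded domains, transfer of the enlargement, appeal to the solvable case | Sum it from $0$ to $n-1$ |
| Weak accumulation points are solutions | Estimates for $v^k$ and $\varepsilon_k$, weak–strong limit in $T^\varepsilon$ | Divide by $c_k$ and let $k\to\infty$ |
| Error bound for the linear rate | A separate lemma | Test at the exact proximal point |

The largest saving is in the first row, where two substantial theorems on monotone operators are replaced by a telescoping sum. In the solvable case the saving is smaller, since the Fejér inequality and Opial's argument are retained. We know of no earlier proof of the whole of Theorem 3.1 that avoids both the truncation of the operator and the calculus of enlargements.

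## References

Where an arXiv number is given, theorem and section numbers refer to that version.

1. Alves, M. M., Lorenz, D. A. and Naldi, E.: A general framework for inexact splitting algorithms with relative errors and applications to Chambolle–Pock and Davis–Yin methods, arXiv:2407.05893.
2. Alves, M. M. and Marcavillaca, R. T.: On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects, arXiv:1812.02138.
3. Baillon, J.-B. and Brézis, H.: Une remarque sur le comportement asymptotique des semigroupes non linéaires, *Houston J. Math.* **2** (1976), 5–7.
4. Bénilan, Ph.: Équations d'évolution dans un espace de Banach quelconque et applications, Thèse, Orsay, 1972.
5. Burachik, R. S., Iusem, A. N. and Svaiter, B. F.: Enlargement of monotone operators with applications to variational inequalities, *Set-Valued Anal.* **5** (1997), 159–180.
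6. Djafari Rouhani, B. and Khatibzadeh, H.: On the proximal point algorithm, *J. Optim. Theory Appl.* **137** (2008), 411–417.
7. Lions, P.-L.: Une méthode itérative de résolution d'une inéquation variationnelle, *Israel J. Math.* **31** (1978), 204–208.
8. Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives, *Rev. Française Informat. Recherche Opérationnelle* **4** (1970), 154–159.
9. Minty, G. J.: Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.
10. Monteiro, R. D. C. and Svaiter, B. F.: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, *SIAM J. Optim.* **20** (2010), 2755–2787.
11. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* **15** (2004), 229–251.
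12. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* **73** (1967), 591–597.
13. Passty, G. B.: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.* **72** (1979), 383–390.
14. Peypouquet, J. and Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, arXiv:0905.1270.
15. Rockafellar, R. T.: On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* **149** (1970), 75–88.
16. Rockafellar, R. T.: Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* **14** (1976), 877–898.
17. Solodov, M. V. and Svaiter, B. F.: A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* **7** (1999), 323–345.
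18. Solodov, M. V. and Svaiter, B. F.: Error bounds for proximal point subproblems and associated inexact proximal point algorithms, *Math. Programming* **88** (2000), 371–389.
19. Svaiter, B. F.: A class of Fejér convergent algorithms, approximate resolvents and the Hybrid Proximal-Extragradient method, arXiv:1204.1353.
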